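# Near-Optimal Spectrum-Unmixing Sets from Multiple Time-Scale Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of real $m\times m$ gain matrices is spectrum-unmixing if every invertible matrix becomes Hurwitz when multiplied by one of them. Such sets have been used in universal adaptive control since the 1980s, but the growth of their minimum size $N(m)$ has remained open. The standard construction has $2^{\Theta(m^2)}$ elements. We prove that
$$2^{m+1}-2\le N(m)\le m^2\,2^m .$$
The upper bound uses gains that place each coordinate on its own time scale. We analyze them with a Lyapunov function from singular perturbation theory, weighted so that the required separation of time scales does not depend on the condition number of the unknown matrix. We also give an explicit set of at most $m^62^m$ gains, and show that the value of the randomized version of the problem is exactly $2^{-m}$.

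## 1 Introduction

Many recursive algorithms and feedback loops are governed by a differential equation $\dot\theta=KA\theta$, in which the environment fixes $A$ and the designer chooses $K$. In linear stochastic approximation, $A$ is the mean update matrix and $K$ is a matrix of learning rates. In adaptive control, $A$ is the high-frequency or steady-state gain of the plant [Ilchmann, 1993], [Logemann and Townley, 1997].

Suppose that $A$ is known only to be invertible. In dimension one, one of the gains $\pm1$ is stabilizing, and a controller can search for it [Nussbaum, 1983]. The multivariable controller of Byrnes and Willems [1984] needs the analogous object in dimension $m$: a finite list that contains a stabilizing gain for every invertible $A$. Mårtensson [1986, 1991] proved that such lists, called *unmixing sets*, exist.

Since the controller cycles through the list, its length matters. Little is known about the minimum length $N(m)$; see [Mårtensson, 1991] and the discussion in [Ilchmann, 1993]. One has $N(1)=2$ and $N(2)\le6$, and Zhu [1989] showed that $N(3)\le32$. For general $m$, the standard argument takes the polar decomposition $A=OP$ and selects $K$ from a net of the orthogonal group so that $\|KO+I\|\le1/2$. Then $\theta^\top P\theta$ is a Lyapunov function, and a volume estimate gives $N(m)\le5^{m^2}$. We know of no earlier bound of the form $2^{o(m^2)}$.

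Our approach comes from two time-scale reinforcement learning. Gupta, Srikant and Ying [2019] measure the fast iterate relative to its equilibrium given the slow one, and add the Lyapunov functions of the fast and slow subsystems. This construction originates in singular perturbation theory [Saberi and Khalil, 1984], [Khalil, 2002, Chapter 11]. They use it to analyze a given algorithm. We use it, with $m$ time scales, to design the gains.

The paper makes three contributions.

- **Growth Rate of Unmixing Sets:** We prove that $2^{m+1}-2\le N(m)\le m^22^m$, so that $N(m)^{1/m}\to2$. The lower bound is exact for $m=1,2$. We do not determine the exact value for larger $m$, and Zhu's upper bound remains better than ours for $m=3$.

- **Selection of Gains:** We give a random construction in which consecutive time scales differ by a factor polynomial in $m$, and a fully explicit construction. We also find the optimal worst-case success probability of a single random gain.

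- **Restricted Gains:** The minimum size is $2^{\Theta(m^2)}$ for gains of bounded condition number, so no refinement of the orthogonal construction can reach our bound. It is $2^{\Theta(m\log m)}$ for decentralized gains, which have one nonzero entry in each row and column.

The closest earlier tool is the theorem of Fisher and Fuller [1958] that a matrix with nonzero leading principal minors is stabilized by some diagonal gain; see also [Belabbas, 2013]. That gain depends on the matrix. Since the invertible matrices are not compact even after normalization, the theorem does not by itself give a finite list. Our analysis adds (i) one ratio of time scales that works on a non-compact family, and (ii) a set of only $m^2$ changes of coordinates that brings every matrix into that family. Triangular factorizations with a search over signs and permutations also appear in [Morse, 1993] and [Weller and Goodwin, 1994], where the remaining continuous parameters are estimated online.

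## 2 Model, Notation and Assumptions

We study the system
$$\dot\theta=KA\theta,\qquad \theta\in\mathbb R^m. \tag{1}$$

- **Assumption 1:** $A$ is real and invertible. No bound on its norm or condition number is available.
- **Assumption 2:** $K$ is taken from a set $\mathcal K$ of real matrices that depends only on $m$.

A matrix is Hurwitz if all of its eigenvalues have negative real part. The set $\mathcal K$ is *unmixing* if, for every invertible $A$, some $K\in\mathcal K$ makes $KA$ Hurwitz. The smallest size of an unmixing set is $N(m)$. The order of multiplication is immaterial, because $KA$ and $AK$ have the same spectrum.

We use the following notation.

- $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.
- $[k]=\{1,\dots,k\}$, and $B[I,J]$ is the submatrix of $B$ with rows $I$ and columns $J$. The leading principal minors are $\Delta_k(B)=\det B[[k],[k]]$.
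- If every $\Delta_k(B)$ is nonzero, then $B=LDU$ uniquely, with $L$ unit lower triangular, $U$ unit upper triangular and $D=\operatorname{diag}(d_1,\dots,d_m)$ invertible. For $i>j$,
$$L_{ij}=\frac{\det B[[j-1]\cup\{i\},[j]]}{\Delta_j(B)},\qquad U_{ji}=\frac{\det B[[j],[j-1]\cup\{i\}]}{\Delta_j(B)}. \tag{2}$$
We call these $m(m-1)$ numbers the *multipliers* of $B$, and write $g(B)$ for their largest absolute value (zero if $m=1$). If some $\Delta_k(B)$ vanishes, we set $g(B)=\infty$.
- $\mathcal S$ is the set of the $2^m$ matrices $\operatorname{diag}(s_1,\dots,s_m)$ with $s_k=\pm1$, and $E_\epsilon=\operatorname{diag}(1,\epsilon,\dots,\epsilon^{m-1})$.
- A *frame* is a pair $(X,Y)$ of invertible matrices. In a *Gaussian frame*, all entries of $X$ and $Y$ are independent standard normal variables.

For a set $\mathcal F$ of frames and a number $\rho\ge1$, define
$$\mathcal K(\mathcal F,\rho)=\left\{YE_\epsilon SX^\top:\ (X,Y)\in\mathcal F,\ S\in\mathcal S\right\},\qquad \epsilon=(6\rho)^{-2}. \tag{3}$$
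This set has at most $2^m|\mathcal F|$ elements.

## 3 Bounds on the Number of Gains

Take $K=YE_\epsilon SX^\top$ in (1), and put $x=Y^{-1}\theta$ and $B=X^\top AY$. Then
$$\dot x=E_\epsilon SBx. \tag{4}$$
When $B=LDU$, we define $z=Ux$ and use the Lyapunov function
$$W(x)=-\sum_{k=1}^m s_kd_kz_k^2. \tag{5}$$
The first lemma bounds its derivative.

**Lemma 1.** *Let $\rho\ge1$, $g(B)\le\rho$ and $0<\epsilon\le(6\rho)^{-2}$. For every $S\in\mathcal S$, solutions of (4) satisfy*
$$\dot W\le-\sum_{k=1}^m\epsilon^{k-1}d_k^2z_k^2 .$$
*Moreover, $E_\epsilon SB$ is Hurwitz for exactly one $S\in\mathcal S$, namely $s_k=-\operatorname{sign}d_k$.*

The proof is in Appendix A. To see where (5) comes from, consider $m=2$:
$$\dot x_1=s_1(b_{11}x_1+b_{12}x_2),\qquad \dot x_2=\epsilon s_2(b_{21}x_1+b_{22}x_2).$$
The variable $z_1=x_1+b_{11}^{-1}b_{12}x_2$ is the deviation of the fast coordinate from its equilibrium for frozen $x_2$. The fast subsystem has coefficient $s_1d_1=s_1b_{11}$. The reduced slow subsystem has coefficient $\epsilon s_2d_2$, where $d_2$ is the Schur complement of $b_{11}$. When both coefficients are negative, $W=|d_1|z_1^2+|d_2|x_2^2$ is the function used by Gupta, Srikant and Ying [2019], with a particular choice of weights.

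For general $m$, $z_k$ is the deviation of $x_k$ from equilibrium when the slower coordinates are frozen and the faster ones have settled. With the weights in (5), the pivots $d_k$ cancel from the condition on $\epsilon$. One value of $\epsilon$ therefore serves matrices that are arbitrarily close to singular.

Say that $\mathcal F$ is *$\rho$-universal* if every invertible $A$ satisfies $g(X^\top AY)\le\rho$ for some $(X,Y)\in\mathcal F$. Lemma 1 gives
$$\mathcal F\text{ is }\rho\text{-universal}\quad\Longrightarrow\quad\mathcal K(\mathcal F,\rho)\text{ is unmixing}. \tag{6}$$
The next lemma, proved in Appendix B, supplies small universal sets.

**Lemma 2.**

*(a) For every invertible $A$ and $\rho>0$, a Gaussian frame satisfies $\mathbb P\big(g(X^\top AY)\ge\rho\big)\le m^2/\rho$.*

*(b) Let $m\ge2$, $T\ge1$ and $a\ge2$ be integers, and let $\rho=2m^2aT$. The probability that $T$ independent Gaussian frames fail to be $\rho$-universal is at most*
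$$2m\,(44mT)^{m^2-1}\,a^{\,m^2-1-T}.$$

For the lower bound we reverse the roles and give the unknown matrix $m$ separated time scales. Each scale then rules out at least half of the gains that remain. The following lemma, proved in Appendix C, does the counting.

**Lemma 3.** *Let $\mathcal K$ consist of at most $2^m-2$ invertible $m\times m$ matrices, none a positive multiple of another, and let $K_0\in\mathcal K$. There is a frame $(X,Y)$ such that*

1. *$\Delta_1(X^\top K_0Y)=0$, and*
2. *every $K\in\mathcal K$ that is not a scalar multiple of $K_0$ has $\Delta_k(X^\top KY)<0$ for some $k<m$.*

These three lemmas yield the main result.

**Theorem 1.** *For every $m\ge1$,*
$$2^{m+1}-2\le N(m)\le m^22^m .$$

*Proof.* The case $m=1$ is immediate, so let $m\ge2$.

For the upper bound, apply Lemma 2(b) with $T=m^2$ and $a=(44m^3)^{m^2}$. The failure probability is at most $2m/(44m^3)<1$. Hence a universal set of $m^2$ frames exists, and (6) gives the bound.

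For the lower bound, let $\mathcal K$ be an unmixing set of minimum size. Its members are invertible, and none is a positive multiple of another. Split it into $\mathcal K^+$ and $\mathcal K^-$ by the sign of the determinant. If $KA$ is Hurwitz, then $(-1)^m\det(KA)>0$, so both classes are nonempty. It suffices to show that each has at least $2^m-1$ elements.

Suppose that $|\mathcal K^\sigma|\le2^m-2$ for some sign $\sigma$. Apply Lemma 3 to this class and any member $K_0$. Negating the last column of $Y$ preserves both conclusions, so we may assume that $\det X\det Y$ has sign $\sigma$.

Write $x_k,y_k$ for the columns of $X,Y$. For $\delta>0$, let $X_\delta$ be $X$ with its first column replaced by
$$x_1-\frac{\sum_{k\ge2}\delta^{k-1}x_k^\top K_0y_k}{\|K_0y_1\|^2}\,K_0y_1 .$$
Then $X_\delta\to X$ as $\delta\to0$. Since $x_1^\top K_0y_1=0$, we also have $\operatorname{tr}(X_\delta^\top K_0YE_\delta)=0$.

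Set $A_\delta=-YE_\delta X_\delta^\top$, which is invertible for small $\delta$. The matrix $KA_\delta$ is similar to $-X_\delta^\top KYE_\delta$. Hence the coefficient of $\lambda^{m-k}$ in $\det(\lambda I-KA_\delta)$ is
$$c_k(K)=\sum_{|I|=k}\det\big((X_\delta^\top KY)[I,I]\big)\prod_{i\in I}\delta^{i-1}
=\delta^{k(k-1)/2}\big(\Delta_k(X^\top KY)+o(1)\big).$$
All of these coefficients are positive for a Hurwitz matrix. For sufficiently small $\delta$, however:

- if $K\in\mathcal K^\sigma$ is a multiple of $K_0$, then $c_1(K)=0$;
- if $K$ is any other member of $\mathcal K^\sigma$, then $c_k(K)<0$ for some $k<m$;
- if $K\in\mathcal K^{-\sigma}$, then $c_m(K)<0$.

So no member of $\mathcal K$ stabilizes $A_\delta$, a contradiction. ∎

## 4 Selection of Gains

The proof of Theorem 1 uses random frames and an extremely small $\epsilon$. This leads to a question: *if we allow polynomially more gains, can we reduce the separation of time scales, or remove the randomness?* Each of these is possible.

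For the deterministic construction, let $R=4m^{m^2}$, let $C$ be the Vandermonde matrix $C_{ij}=i^{\,j-1}$, and define
$$X_t=\operatorname{diag}(R^t,R^{2t},\dots,R^{mt})\,C,\qquad \mathcal F_0=\{(X_t,X_{t'}):1\le t,t'\le m^3\}.$$

**Lemma 4.** *For $m\ge2$, the set $\mathcal F_0$ is $R$-universal.*

The proof is in Appendix D.

**Theorem 2.** *Let $m\ge2$.*

*(a) Let $\mathcal F$ consist of $2m^2$ independent Gaussian frames. With probability at least $1-2^{-m^2}$, the set $\mathcal K(\mathcal F,704m^7)$ is unmixing. It has at most $2m^22^m$ elements, and $1/\epsilon=O(m^{14})$.*

*(b) The set $\mathcal K(\mathcal F_0,R)$ is unmixing and has at most $m^62^m$ elements. Each element is a rational matrix computable from its index $(t,t',S)$ in time polynomial in $m$.*

*Proof.* For (a), take $T=2m^2$ and $a=176m^3$ in Lemma 2(b). Then $\rho=704m^7$, and the failure probability is at most
$$2m\,(88m^3)^{m^2-1}(176m^3)^{-m^2-1}\le2^{-m^2}.$$
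Now apply (6).

Part (b) follows from Lemma 4 and (6). The entries of $X_t$ and $E_\epsilon$ have polynomially many bits, which gives the running time. ∎

One can also dispense with a list and draw a single gain at random. For this version of the problem the polynomial gap disappears.

**Theorem 3.** *With the supremum taken over all probability distributions $\mu$ on real $m\times m$ matrices,*
$$\sup_\mu\ \inf_{A\text{ invertible}}\ \mathbb P_{K\sim\mu}(KA\text{ is Hurwitz})=2^{-m}.$$

*Proof.* Fix $\rho>m^2$. Let $G=YE_\epsilon SX^\top$, where $(X,Y)$ is a Gaussian frame, $S$ is independent and uniform on $\mathcal S$, and $\epsilon=(6\rho)^{-2}$. By Lemmas 1 and 2(a), every invertible $A$ satisfies
$$\left(1-\frac{m^2}{\rho}\right)2^{-m}\le\mathbb P(GA\text{ is Hurwitz})\le2^{-m}+\frac{m^2}{\rho}. \tag{7}$$
Taking $\mu$ to be the law of $G$ and letting $\rho\to\infty$ shows that the supremum is at least $2^{-m}$.

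Conversely, fix $\mu$, and let $K\sim\mu$ be independent of $G$. The matrices $KG$ and $GK$ have the same spectrum, and neither is Hurwitz if $K$ is singular. Conditioning on $K$ and using (7) gives
$$\mathbb P(KG\text{ is Hurwitz})\le2^{-m}+m^2/\rho.$$
Some invertible realization $A$ of $G$ therefore satisfies the same bound. Let $\rho\to\infty$. ∎

## 5 Restricted Classes of Gains

We now compare Theorem 1 with two restricted designs. Gains with bounded condition number $\|K\|\|K^{-1}\|$ have essentially one time scale, and include the orthogonal gains of the standard construction. Monomial gains have one nonzero entry in each row and column, so each input responds to a single measurement.

**Theorem 4.**

*(a) Let $m\ge3$. An unmixing set whose members have condition number at most $\kappa$ has at least $\exp\!\big(m(m-2)/(384\kappa^4)\big)$ elements.*

*(b) The monomial matrices whose nonzero entries have absolute values $1,36^{-1},\dots,36^{-(m-1)}$, in any order, form an unmixing set of size $2^m(m!)^2$. Every unmixing set of monomial matrices has at least $2^mm!$ elements.*

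*Proof.* (a) Scale a gain $K$ so that $\|K\|=1$. Let $Q$ be Haar distributed on $SO(m)$, and put
$$f(Q)=-2\operatorname{tr}(KQ)-\operatorname{tr}\big((KQ)^2\big).$$
Every eigenvalue $\alpha+i\beta$ of $KQ$ has modulus in $[1/\kappa,1]$. If $\alpha<0$, then
$$-2\alpha-\alpha^2+\beta^2\ge\alpha^2+\beta^2\ge\kappa^{-2}.$$
Thus $f(Q)\ge m/\kappa^2$ whenever $KQ$ is Hurwitz.

For $m\ge3$, the entries of $Q$ are centered and uncorrelated, with variance $1/m$. So $\mathbb Ef=-\|K\|_F^2/m\le0$. By the Cauchy–Schwarz inequality, each of the two terms of $f$ is $2\sqrt m$-Lipschitz in the Frobenius norm.

An $\ell$-Lipschitz function $f$ on $SO(m)$ satisfies
$$\mathbb P(f\ge\mathbb Ef+t)\le\exp\big(-(m-2)t^2/(24\ell^2)\big)$$
for $t>0$ [Meckes, 2019, Theorem 5.17]. With $\ell=4\sqrt m$ and $t=m/\kappa^2$, this gives
$$\mathbb P(KQ\text{ is Hurwitz})\le\exp\big(-m(m-2)/(384\kappa^4)\big).$$
These events must cover $SO(m)$, which proves (a).

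(b) Gaussian elimination with complete pivoting chooses, at each step, a remaining entry of largest absolute value. It therefore produces permutation matrices $X,Y$ with $g(X^\top AY)\le1$. So the pairs of permutation matrices are $1$-universal, and (6) proves the first claim.

For the second claim, let $A$ be a signed permutation matrix and $K$ a monomial matrix. Then $KA$ is monomial. A cycle of length at least two in its permutation gives an invariant block of trace zero, which is not Hurwitz. Hence $KA$ is Hurwitz only if it is diagonal with negative entries. For a given $K$, this holds for exactly one of the $2^mm!$ choices of $A$. ∎

## 6 Conclusion

We have shown that the smallest spectrum-unmixing set in dimension $m$ has $2^{m+O(\log m)}$ elements, and that the randomized problem has value exactly $2^{-m}$. Separating the time scales reduces stabilization to a choice of $m$ signs, and the singular perturbation Lyapunov function makes this reduction uniform over all invertible matrices. The polynomial factor remains open: we do not know whether $N(m)/2^m$ is bounded.

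## References

M.-A. Belabbas. Sparse stable matrices. arXiv:1304.3478, 2013.

C. I. Byrnes and J. C. Willems. Adaptive stabilization of multivariable linear systems. *IEEE Conference on Decision and Control*, 1984.

M. E. Fisher and A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philos. Soc.*, 54, 1958.

A. Gabizon and R. Raz. Deterministic extractors for affine sources over large fields. *Combinatorica*, 28, 2008.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

H. Gupta, R. Srikant and L. Ying. Finite-time performance bounds and adaptive learning rate selection for two time-scale reinforcement learning. arXiv:1907.06290, 2019.

D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 2, 1987.

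A. Ilchmann. *Non-Identifier-Based High-Gain Adaptive Control*. Springer, 1993.

H. K. Khalil. *Nonlinear Systems*, third edition. Prentice Hall, 2002.

H. Logemann and S. Townley. Low-gain control of uncertain regular linear systems. *SIAM J. Control Optim.*, 35, 1997.

B. Mårtensson. *Adaptive Stabilization*. PhD thesis, Lund Institute of Technology, 1986.

B. Mårtensson. The unmixing problem. *IMA J. Math. Control Inform.*, 8, 1991.

R. J. McEliece and H. Taylor. Covering tori with squares. *J. Combin. Theory Ser. A*, 14, 1973.

E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

A. S. Morse. A gain matrix decomposition and some of its applications. *Systems Control Lett.*, 21, 1993.

R. D. Nussbaum. Some remarks on a conjecture in parameter adaptive control. *Systems Control Lett.*, 3, 1983.

A. Saberi and H. Khalil. Quadratic-type Lyapunov functions for singularly perturbed systems. *IEEE Trans. Automat. Control*, 29, 1984.

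H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.

S. R. Weller and G. C. Goodwin. Hysteresis switching adaptive control of linear multivariable systems. *IEEE Trans. Automat. Control*, 39, 1994.

M.-C. Yeung and T. F. Chan. Probabilistic analysis of Gaussian elimination without pivoting. *SIAM J. Matrix Anal. Appl.*, 18, 1997.

X.-J. Zhu. A finite spectrum unmixing set for GL(3,ℝ). In *Computation and Control*. Birkhäuser, 1989.

## Appendix A: Proof of Lemma 1

Let $\eta=\sqrt\epsilon$, $\Gamma=E_\eta$ and $\xi=\Gamma SDz$. We have $W=-z^\top SDz$, and (4) gives $\dot z=U\Gamma^2SLDz$. Diagonal matrices commute and $S^2=I$, so
$$\dot W=-2z^\top SD\,U\Gamma^2SLD\,z=-2\xi^\top H\xi,\qquad H=(\Gamma^{-1}U\Gamma)(S\Gamma L\Gamma^{-1}S).$$
The matrix $H$ does not involve $D$.

The entries on the $\ell$-th superdiagonal of $\Gamma^{-1}U\Gamma$ have absolute value at most $\rho\eta^\ell$. The operator norm of a matrix supported on one diagonal is its largest absolute entry. Since $\eta\le1/(6\rho)\le1/6$,
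$$\|\Gamma^{-1}U\Gamma-I\|\le\frac{\rho\eta}{1-\eta}\le\frac15 .$$
The same argument for subdiagonals gives $\|S\Gamma L\Gamma^{-1}S-I\|\le1/5$. Hence $\|H-I\|\le11/25<1/2$, and
$$\dot W\le-\|\xi\|^2=-\sum_{k}\epsilon^{k-1}d_k^2z_k^2 .$$
The right-hand side is negative definite in $x$, because $U$ is invertible.

If $s_kd_k<0$ for all $k$, then $W$ is positive definite, so $E_\epsilon SB$ is Hurwitz by Lyapunov's theorem. Conversely, if $E_\epsilon SB$ is Hurwitz, every nonzero solution satisfies
$$W(x(0))=-\int_0^\infty\dot W\,dt>0.$$
So $W$ is positive definite, which forces $s_kd_k<0$ for all $k$. ∎

## Appendix B: Proof of Lemma 2

**Part (a).** We use the observation that the multipliers of a Gaussian matrix are Cauchy distributed, as in [Yeung and Chan, 1997].

Condition on $Y$, which is almost surely invertible. The rows of $B=X^\top AY$ are then independent, identically distributed, centered and nondegenerate Gaussian vectors. In particular, all leading minors are almost surely nonzero.

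Fix $i>j$, and condition also on the first $j-1$ rows. The numerator and denominator of $L_{ij}$ in (2) are the same nonzero linear functional applied to rows $i$ and $j$. Their ratio is a standard Cauchy variable, so
$$\mathbb P(|L_{ij}|\ge\rho)\le\frac{2}{\pi\rho}.$$
Transposing gives the same bound for $U_{ji}$. A union bound over the $m(m-1)$ multipliers proves (a).

**Part (b).** We use the double-sampling argument of Vapnik and Chervonenkis, as in [Haussler and Welzl, 1987]. We also use the following form of Warren's [1968] theorem [Goldberg and Jerrum, 1995]:

> If $n\ge d$, then $n$ real polynomials of degree at most $r$ in $d$ variables realize at most $(8ern/d)^d$ sign vectors in $\{-,0,+\}^n$.

Put $M=aT$ and $d=m^2-1$, and extend the $T$ frames to $M$ independent Gaussian frames. For invertible $A$, let
$$J(A)=\{t\in[M]:g(X_t^\top AY_t)\ge\rho\}.$$
All events below are semialgebraic, and hence measurable.

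*Counting the sets $J(A)$.* By (2), an invertible $B$ has $g(B)<\rho$ exactly when $\rho^2\Delta_j(B)^2-\nu^2>0$ for each of the $m(m-1)$ fractions $\nu/\Delta_j(B)$ in (2). For fixed frames, $J(A)$ is therefore determined by the signs of $n=Mm(m-1)$ polynomials of degree at most $2m$ in $A$. Here $d\le n\le Md$.

Multipliers do not change when $A$ is scaled, so we may assume that some entry in the first row of $A$ equals one. This gives $m$ affine spaces of dimension $d$. The number of distinct sets $J(A)$ is thus at most
$$m(16emM)^d\le m(44mM)^d. \tag{8}$$

*Double sampling.* Let $\mathcal E$ be the event that $[T]\subseteq J(A)$ for some invertible $A$. It depends only on the first $T$ frames, and it contains the event that they are not $\rho$-universal. Let $\mathcal E'$ be the event that $J(A)=[T]$ for some invertible $A$.

Fix an outcome of the first $T$ frames in $\mathcal E$, together with a witness $A$. By part (a), the probability that any later index belongs to $J(A)$ is at most $Mm^2/\rho=1/2$. Hence $\mathbb P(\mathcal E)\le2\,\mathbb P(\mathcal E')$.

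The frames are exchangeable, so every $T$-element subset of $[M]$ occurs as some $J(A)$ with the same probability $\mathbb P(\mathcal E')$. By (8),
$$\binom MT\,\mathbb P(\mathcal E')\le m(44mM)^d .$$
Since $\binom MT\ge a^T$, we obtain $\mathbb P(\mathcal E)\le2m(44mT)^da^{d-T}$. ∎

## Appendix C: Proof of Lemma 3

The hypotheses force $m\ge2$, and we use induction on $m$. The count resembles the slicing argument for coverings of tori [McEliece and Taylor, 1973]. The additional work here is to keep the reduced gains from becoming proportional.

**Choosing the first columns.** Let $\mathcal Z$ be the set of nonzero singular matrices of the form $K^{-1}-cK'^{-1}$, where $K,K'\in\mathcal K$ and $c\in\mathbb R$. This set is finite, because the determinant of each such pencil is a nonzero polynomial in $c$.

A real vector space is not a finite union of proper subspaces. We can therefore choose $u\ne0$ outside the range of every $Z\in\mathcal Z$, and outside the real eigenspaces of every non-scalar matrix $K_0^{-1}K$ with $K\in\mathcal K$. Then $Ku$ is parallel to $K_0u$ only if $K$ is a multiple of $K_0$.

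Next choose a nonzero $v\in(K_0u)^\perp$ such that

- $v^\top Ku\ne0$ whenever $K\in\mathcal K$ is not a multiple of $K_0$;
- if $m\ge3$, then $v^\perp\ne\ker Z$ for every $Z\in\mathcal Z$.

The first requirement excludes finitely many proper subspaces of $(K_0u)^\perp$. The second excludes finitely many lines in a space of dimension at least two. So such a $v$ exists.

Let $\mathcal P=\{K\in\mathcal K:v^\top Ku>0\}$. After replacing $v$ by $-v$ if necessary,
$$|\mathcal P|\le\left\lfloor\frac{|\mathcal K|-1}{2}\right\rfloor\le2^{m-1}-2 .$$

Take invertible $X$ and $Y$ with first columns $v$ and $u$. Then $\Delta_1(X^\top KY)=v^\top Ku$. So conclusion 1 holds, and conclusion 2 holds for all gains outside $\mathcal P$. If $\mathcal P$ is empty, we are done; this covers the base case $m=2$. Assume from now on that $\mathcal P$ is nonempty, so that $m\ge3$.

**The reduced gains are not proportional.** For $K\in\mathcal P$, let $\Sigma_K$ be the Schur complement of the $(1,1)$ entry of $X^\top KY$. It is invertible, and $\Sigma_K^{-1}$ is the trailing $(m-1)\times(m-1)$ block of $Y^{-1}K^{-1}X^{-\top}$. The last $m-1$ rows of $Y^{-1}$ span $u^\perp$, and the last $m-1$ columns of $X^{-\top}$ span $v^\perp$.

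Suppose that $\Sigma_K^{-1}=c\Sigma_{K'}^{-1}$ for distinct $K,K'\in\mathcal P$. Then $Z=K^{-1}-cK'^{-1}$ maps $v^\perp$ into the span of $u$, so $\operatorname{rank}Z\le2<m$.

Also $Z\ne0$. Indeed, $K$ and $K'$ are not positive multiples of each other by hypothesis, and they are not negative multiples because both lie in $\mathcal P$. Thus $Z\in\mathcal Z$.

Since $u$ is outside the range of $Z$, it follows that $Z$ vanishes on $v^\perp$. Hence $\ker Z=v^\perp$, contrary to the choice of $v$.

**Induction step.** Apply the lemma in dimension $m-1$ to the matrices $\Sigma_K$, with any one of them, say $\Sigma_0$, as the distinguished element. This gives a frame $(X',Y')$ with first columns $x_1',y_1'$. No other $\Sigma_K$ is a multiple of $\Sigma_0$, so for each of the others $X'^\top\Sigma_KY'$ has a negative leading minor of order less than $m-1$.

Subtract a small positive multiple of $\Sigma_0y_1'$ from $x_1'$. This preserves invertibility and those strict inequalities, and it makes $\Delta_1(X'^\top\Sigma_0Y')$ negative.

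Finally, put $\tilde X=X\operatorname{diag}(1,X')$ and $\tilde Y=Y\operatorname{diag}(1,Y')$. The first columns are unchanged, and for $K\in\mathcal P$,
$$\Delta_{k+1}(\tilde X^\top K\tilde Y)=(v^\top Ku)\,\Delta_k(X'^\top\Sigma_KY').$$
So every $K\in\mathcal P$ has a negative leading minor of order less than $m$ in the frame $(\tilde X,\tilde Y)$. ∎

## Appendix D: Proof of Lemma 4

The construction is a quantitative relative of the rank extractors of Gabizon and Raz [2008]. We first prove a one-sided statement.

**Claim.** *Let $F$ be invertible. For all but at most $(m^3-m)/3$ integers $t$, the matrix $X_t^\top F$ has nonzero leading minors, and its multipliers satisfy $|L_{ij}|\le R$.*

*Proof.* Fix $k\in[m-1]$. For a $k$-element set $I\subseteq[m]$, write
$$f_I=|\det F[I,[k]]|,\qquad w(I)=\sum_{i\in I}i.$$
For each integer $t$, choose $I_t$ to maximize $f_IR^{t\,w(I)}$. The maximum is positive because $F$ is invertible.

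Multiplying the optimality inequalities at $t$ and $t+1$ shows that $w(I_t)$ is nondecreasing. Its values are integers in an interval of length $k(m-k)$. Hence, with at most $2k(m-k)$ exceptions,
$$w(I_{t-1})=w(I_t)=w(I_{t+1}).$$

Fix such a $t$, and let $I=I_t=\{i_1<\dots<i_k\}$. Each of the three sets maximizes $f$ among sets of their common weight, so $I$ is also optimal at $t-1$ and $t+1$. It follows that
$$f_JR^{t\,w(J)}\le R^{-1}f_IR^{t\,w(I)}\qquad\text{whenever }w(J)\ne w(I). \tag{9}$$

Let $\Phi$ consist of the first $k$ columns of $\operatorname{diag}(R^t,\dots,R^{mt})F$, and put $\Psi=\Phi\,\Phi[I,[k]]^{-1}$. The rows of $\Psi$ indexed by $I$ form the identity. By Cramer's rule, each remaining entry equals $\pm\det\Phi[J,[k]]/\det\Phi[I,[k]]$, where $J$ is obtained from $I$ by exchanging one element. Such an exchange changes $w$, so (9) bounds these entries by $1/R$ in absolute value.

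Consequently $V=C^\top\Psi$ satisfies
$$|V_{jl}-i_l^{\,j-1}|\le m^m/R\le1,\qquad |V_{jl}|\le m^m .$$
Every $k\times k$ minor of $V$ has absolute value at most $k!\,m^{mk}\le m^{m^2}=R/4$. The leading one differs from the Vandermonde determinant $\det(i_l^{\,j-1})_{j,l\le k}$ by at most
$$k!\,k\,m^{mk}/R\le1/4.$$
That determinant is a nonzero integer, so the leading minor has absolute value at least $3/4$.

The first $k$ columns of $X_t^\top F$ equal $V\Phi[I,[k]]$. Therefore $\Delta_k(X_t^\top F)\ne0$, and the fractions defining $L_{ik}$ in (2) have absolute value at most $R/3$. The total number of exceptional $t$ is at most
$$\sum_{k=1}^{m-1}2k(m-k)=\frac{m^3-m}{3},$$
which proves the claim.

Now fix an invertible $A$, and let $B=X_t^\top AX_{t'}$. For each $t'$, the claim with $F=AX_{t'}$ bounds the lower multipliers of $B$ for all but fewer than $m^3/3$ values of $t$. For each $t$, the claim with $F=A^\top X_t$ bounds the lower multipliers of $B^\top$, which are the upper multipliers of $B$, for all but fewer than $m^3/3$ values of $t'$.

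Fewer than $2m^6/3$ of the $m^6$ pairs are excluded, and every remaining pair has $g(B)\le R$. ∎
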